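\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{Tight Lower Complexity Bounds for Strongly Convex\\ Finite-Sum Optimization by Counting Zeros}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minimizing a strongly convex average of $n$ functions is a basic task in machine learning. Zhang, Shu and He gave tight lower bounds for randomized incremental gradient methods on this task, for smooth and for average smooth components. We give a one-page proof of both theorems from a single sum of squares. Its dimension $d$ is chosen so that no coordinate of the minimizer is small. Each query uncovers at most one coordinate, so $d/2$ queries are needed. The proof solves no optimality system, sums no series, and does not track how the queries are divided among the components.
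\end{abstract}

\section{INTRODUCTION}

Many learning problems take the form
\begin{equation}
\min_{x\in\R^d}F(x)=\frac1n\sum_{i=1}^n f_i(x).
\end{equation}
An incremental gradient method sees the components through the Incremental First-order Oracle (IFO), which maps a pair $(x,i)$ to $[f_i(x),\nabla f_i(x)]$. Its complexity is the number of queries it needs to output a point $\hat x$ with $F(\hat x)-F(x^*)\le\epsilon$, where $x^*$ minimizes $F$. Such a point is called $\epsilon$-suboptimal. Our aim is a simpler proof of the lower bounds of Zhang, Shu and He \cite{ZSH}.

\subsection{Two Cases to Study}

Throughout, $\kappa=L/\mu$.

\textbf{Case (1):} Each $f_i$ is $\mu$-strongly convex and $L$-smooth. Katyusha \cite{Kat} uses $O((n+\sqrt{n\kappa})\log(1/\epsilon))$ queries, and a factor $\log(n/\kappa)$ can be saved when $n\gg\kappa$ \cite{HLOY,SJM}. Lower bounds were proved for deterministic methods \cite{AB}, for indices drawn from a fixed distribution \cite{LZ,HXZ}, and for oblivious methods \cite{AS,HLOY}. Woodworth and Srebro \cite{WS} treat all randomized algorithms, with a longer proof in much higher dimension.

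\textbf{Case (2):} $F$ is $\mu$-strongly convex and $\{f_i\}_{i=1}^n$ is $L$-average smooth. KatyushaX \cite{KatX} uses $O((n+n^{3/4}\sqrt\kappa)\log(1/\epsilon))$ queries. Zhou and Gu \cite{ZG} note that its analysis needs only average smoothness, and they prove a lower bound for linear-span methods when $\epsilon$ is small in terms of $n$ and $\kappa$.

The theorems of \cite{ZSH} cover both cases, any rule for choosing indices, and all $\epsilon<\mu\|x^0-x^*\|^2/4$, in a dimension proportional to the bound. As in \cite{LZ} and \cite[Section 3]{HLOY}, the proof gives each component its own copy of Nesterov's chain \cite{Nes}, computes the error left in each copy, and averages these errors. Table \ref{tab} compares it with ours.

\begin{table}[ht]
\caption{Steps of the two proofs.}\label{tab}
\centering
\renewcommand\arraystretch{1.3}
\begin{tabular}{|l|p{5.6cm}|p{4.2cm}|}
\hline
 & Zhang, Shu and He \cite{ZSH} & This paper\\ \hline
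Construction & one for each case & one for both cases\\ \hline
Minimizer & three-term recurrence with a tuned boundary entry & the zero of a sum of squares\\ \hline
Error after $K$ queries & query counts per block, truncated geometric sums, Jensen's inequality, removal of the truncation & $d-K$ coordinates are still zero\\ \hline
\end{tabular}
\end{table}

\subsection{Our Contributions}

\begin{itemize}
\item We replace the block-by-block error analysis by a count of zeros. It gives the linear inequality $F(\hat x)-F(x^*)\ge2\epsilon(1-K/d)$ after $K$ queries. All three bounds of \cite{ZSH} follow from it, including the additive term $n$.
\item We write the chain and its regularizer together as one sum of squares. The minimizer is then known by construction, and the curvature bounds follow from the triangle inequality.
\end{itemize}

The hard function is not new: it is the chain of \cite{Nes,LZ,ZSH} in factored form. The count also has precedents. Nesterov takes $d\approx2K$ for functions that are not strongly convex. Zhou and Gu \cite[Proposition 3.7]{ZG} bound the error of an unfinished chain through its last coordinate, and use a second instance for the term $n$. Charging every zero coordinate equally is what gives the whole range of $\epsilon$ and the term $n$ at once.

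\section{PRELIMINARIES}

All norms are Euclidean, and all functions we construct are quadratic.

\begin{definition}
A quadratic $f$ is $\mu$-strongly convex if $\nabla^2f\succeq\mu I$, and $(\mu,L)$-smooth if $\mu I\preceq\nabla^2f\preceq LI$. The family $\{f_i\}_{i=1}^n$ is $L$-average smooth if, for all $x,y$,
\[
\frac1n\sum_{i=1}^n\|\nabla f_i(x)-\nabla f_i(y)\|^2\le L^2\|x-y\|^2 .
\]
\end{definition}

\begin{definition}\label{def:method}
A randomized incremental gradient method starts at $x^0$ and chooses its queries and its output by any adaptive, randomized rule, subject to one condition. Each query point, and the output, may differ from $x^0$ only in coordinates where some previously returned gradient is nonzero.
\end{definition}

This is the zero-respecting condition of \cite{CDHS}. It holds whenever the iterates stay in $x^0$ plus the span of the observed gradients, as in SAG, SAGA, SVRG, SARAH and Katyusha. It is also the model of \cite{ZSH}, where it enters in Section 4.1 as the assertion that a query can make only one more coordinate nonzero.

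We now describe the chain. Fix $s>0$ and an integer $p\ge1$. Let $S(u_1,\dots,u_p)=(0,u_1,\dots,u_{p-1})$ be the shift on $\R^p$, and put
\[
D=(1+s)I-sS,\qquad q=\frac{s}{1+s},\qquad v=c\,(1,q,\dots,q^{p-1}),
\]
where $c>0$ is a scale factor. Since $\|Su\|\le\|u\|$, the triangle inequality gives
\begin{equation}\label{eq:D}
\|u\|\le\|Du\|\le(1+2s)\|u\|.
\end{equation}
Since $(1+s)q=s$, we have $Dv=(1+s)c\,e_1$. Also $D$ is bidiagonal and $D^\top e_1=(1+s)e_1$. Hence
\begin{equation}\label{eq:chain}
D^\top D\text{ is tridiagonal, and }D^\top Dv\text{ is a multiple of }e_1 .
\end{equation}
Expanding shows that $D^\top D=I+s(1+s)A$, where $A$ is the tridiagonal block of \cite{ZSH} with corner entry $(s+2)/(s+1)$. We will not need this identity. Factorizations of this kind are familiar from first-order autoregressive processes.

\section{MAIN RESULTS}

Let $n\ge2$, $L>\mu>0$, $B>0$ and $0<\epsilon<\mu B^2/4$, and write
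\[
\Lambda=\log\frac{\mu B^2}{4\epsilon}>0 .
\]
All implied constants are absolute, and $\log_+t=\max\{0,\log t\}$. We begin with Case (1).

\begin{theorem}\label{res1}
In each regime below there are $(\mu,L)$-smooth functions $f_1,\dots,f_n$ on $\R^d$ and a point $x^0$ with $\|x^0-x^*\|=B$ such that every randomized incremental gradient method needs at least $d/2$ IFO queries to find an $\epsilon$-suboptimal point.
\begin{itemize}
\item[(a)] If $\kappa\ge2n$, then $d=\Theta\big(n+(n+\sqrt{n\kappa})\Lambda\big)$.
\item[(b)] If $n\gg\kappa$, in the sense that $n\ge6\kappa^2/(\kappa-1)$, then
\[
d=\Theta\Big(n+\frac{n}{\log(n/\kappa)}\log_+\frac{LB^2}{n\epsilon}\Big).
\]
\end{itemize}
\end{theorem}

This contains Theorem 3.1 of \cite{ZSH}. There, part (a) assumes $\kappa>7n/2$. Part (b) is stated with the factor $LB^2$ suppressed, although it appears in the proof of their Lemma 3. As here, their dimension is a positive multiple of $n$.

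Our condition in (b) holds when $2\le\kappa\le n/12$, and for every fixed $\kappa>1$ once $n$ is large. Some separation of $\kappa$ from $1$ is necessary, because for $\kappa=1$ one full gradient determines $x^*$. Next comes Case (2).

\begin{theorem}\label{res2}
If $\kappa\ge2\sqrt n$, there are a dimension
\[
d=\Theta\big(n+(n+n^{3/4}\sqrt\kappa)\Lambda\big),
\]
an $L$-average smooth family $\{f_i\}_{i=1}^n$ on $\R^d$ with $\mu$-strongly convex average, and a point $x^0$ with $\|x^0-x^*\|=B$ such that every randomized incremental gradient method needs at least $d/2$ IFO queries to find an $\epsilon$-suboptimal point.
\end{theorem}

This contains Theorem 3.2 of \cite{ZSH}, which assumes $\kappa\ge9\sqrt n/4$.

\medskip\noindent\textbf{Remark.}
The instances do not depend on the method, and the bounds hold on every run. They also hold on average: if the number $K$ of queries is random and $\E F(\hat x)-F(x^*)\le\epsilon$, then $\E K\ge d/2$ by \eqref{eq:key} below. The Appendix treats algorithms outside Definition \ref{def:method}. It is a supplement, and the two theorems do not depend on it.

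\section{PROOFS OF MAIN RESULTS}\label{sec:proof}

\subsection{Proof of Theorem \ref{res1}}

Let $a>0$ and $p\ge1$ be chosen later, and set $s=\frac15\min\{a,\sqrt a\}$ and $d=np$. Scale $v$ so that $\|v\|^2=B^2/n$. Split $x\in\R^d$ into blocks $x_1,\dots,x_n\in\R^p$, take $x^0=0$, and define
\begin{equation}\label{eq:f}
f_i(x)=\frac\mu2\|x\|^2+\frac{n\mu}2\Big(\|D(x_i-v)\|^2-\|x_i\|^2\Big).
\end{equation}
The first and last terms cancel in the average. With $x^*=(v,\dots,v)$, inequality \eqref{eq:D} gives
\begin{equation}\label{eq:F}
F(x)=\frac\mu2\sum_{i=1}^n\|D(x_i-v)\|^2\ge\frac\mu2\|x-x^*\|^2 .
\end{equation}
So $x^*$ is the minimizer, $F(x^*)=0$, and $\|x^0-x^*\|=B$.

\begin{lemma}\label{lem:smooth}
Each $f_i$ is $(\mu,(1+na)\mu)$-smooth, so $F$ is $\mu$-strongly convex. The family $\{f_i\}_{i=1}^n$ is $(1+\sqrt n\,a)\mu$-average smooth.
\end{lemma}

\begin{proof}
We have $\nabla^2f_i=\mu(I+nH_i)$, where $H_i$ acts as $D^\top D-I$ on block $i$ and as zero elsewhere. By \eqref{eq:D}, the eigenvalues of $H_i$ lie between $0$ and $4s+4s^2\le a$. This gives the first claim. It also gives $\|H_iz\|\le a\|z_i\|$, so by the triangle inequality
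\[
\Big(\frac1n\sum_i\|z+nH_iz\|^2\Big)^{1/2}\le\|z\|+na\Big(\frac1n\sum_i\|z_i\|^2\Big)^{1/2}=(1+\sqrt n\,a)\|z\|.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:count}
Let $p=\lceil T\rceil$, where $0<T\le\dfrac{\Lambda}{2\log(1+1/s)}$. A point $\hat x$ that is output after $K$ queries satisfies
\begin{equation}\label{eq:key}
F(\hat x)-F(x^*)\ge2\epsilon\Big(1-\frac Kd\Big).
\end{equation}
Hence an $\epsilon$-suboptimal point requires $K\ge d/2$, where $d=n\lceil T\rceil=\Theta(n+nT)$.
\end{lemma}

\begin{proof}
\emph{The output is sparse.} The vector $\nabla f_i(x)-\mu x$ vanishes outside block $i$, and in that block it equals $n\mu\,(D^\top Dx_i-x_i-D^\top Dv)$. If $x_i$ is supported on its first $j\ge0$ coordinates, then by \eqref{eq:chain} this vector is supported on the first $j+1$. By induction, the gradients returned by $K$ queries are supported on initial segments of the blocks, of total length at most $K$. So $\hat x$ has at least $d-K$ zero coordinates.

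\emph{No coordinate of $x^*$ is small.} The largest coordinate is $c$, so $c^2\ge B^2/d$. The square of every coordinate is therefore at least
\[
q^{2(p-1)}c^2\ge q^{2T}\frac{B^2}d\ge e^{-\Lambda}\frac{B^2}d=\frac{4\epsilon}{\mu d},
\]
where we used $1/q=1+1/s$. Each zero coordinate of $\hat x$ thus contributes at least $2\epsilon/d$ to the right side of \eqref{eq:F}.
\end{proof}

It remains to choose $a$ and $T$. By Lemma \ref{lem:smooth}, the components are $(\mu,L)$-smooth whenever $1+na\le\kappa$.

For (a), take $a=\kappa/(2n)\ge1$, so that $1+na\le\kappa$ and $s=\sqrt a/5$. Since $\log(1+1/s)\le1/s$, we may take $T=s\Lambda/2$. Then $nT=\sqrt{n\kappa}\,\Lambda/(10\sqrt2)$. As $n\le\sqrt{n\kappa}$, Lemma \ref{lem:count} gives the claim.

For (b), take $a=(\kappa-1)/n\le1$, so that $1+na=\kappa$ and $s=a/5$. Since $1+1/s\le6n/(\kappa-1)\le(n/\kappa)^2$, we may take $T=\Lambda/(4\log(n/\kappa))$. Now $\Lambda=\log\frac{LB^2}{n\epsilon}+\log\frac n{4\kappa}$ is positive and $n\ge4\kappa$, so
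\[
\log_+\frac{LB^2}{n\epsilon}\le\Lambda\le\log_+\frac{LB^2}{n\epsilon}+\log\frac n\kappa .
\]
Lemma \ref{lem:count} again gives the claim. \qed

\subsection{Proof of Theorem \ref{res2}}

Use \eqref{eq:f} with $a=\kappa/(2\sqrt n)\ge1$. Then $1+\sqrt n\,a\le\kappa$, so Lemma \ref{lem:smooth} gives the required smoothness and strong convexity. As in (a), take $T=s\Lambda/2$, so that $nT=n^{3/4}\sqrt\kappa\,\Lambda/(10\sqrt2)$. As $n\le n^{3/4}\sqrt\kappa$, Lemma \ref{lem:count} gives the claim. \qed

\section{CONCLUSION}

The lower bounds of \cite{ZSH} follow from two facts about one sum of squares: the iterates are sparse, and the minimizer has no small coordinate. The regimes differ only in the choice of parameters. Indeed, for every $\kappa>1$ the two lemmas give the bound $\Omega(n+n\Lambda/\log(1+1/s))$, with $a=(\kappa-1)/n$ in Case (1) and $a=(\kappa-1)/\sqrt n$ in Case (2). This includes the range $\kappa=O(\sqrt n)$ of Case (2), which \cite{ZSH} left for future work.

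\appendix
\part*{Appendix}

\section{Algorithms with Arbitrary Query Points}

This supplement goes beyond the model of \cite{ZSH}. Replacing $D$ by a Gaussian matrix removes the condition in Definition \ref{def:method}. In exchange, the error is measured in expectation, and $B$ becomes an upper bound on the initial distance. Lower bounds for unrestricted randomized algorithms appear in \cite{WS} for finite sums and in \cite{BHSW,DEM,Sha} for a single quadratic.

\begin{theorem}\label{res3}
Let $a>0$, $s=\frac15\min\{a,\sqrt a\}$, $\lambda=\log(1+1/s)$ and $x^0=0$. There is an absolute constant $c_1>0$ with the following property. For every randomized algorithm making at most $c_1n(1+\Lambda/\lambda)$ IFO queries, there are quadratics in dimension $O(n+n(1+\Lambda)/\lambda)$ that satisfy the conclusions of Lemma \ref{lem:smooth}, with $\|x^*\|\le B$ and $\E F(\hat x)-F(x^*)>\epsilon$.
\end{theorem}

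The choices of $a$ in Section \ref{sec:proof} then give the same three lower bounds. We first bound the progress made on one block. The conditioning step below is due to \cite{BHSW}; see \cite{ZW} for a rectangular version.

\begin{lemma}\label{lem:gauss}
Let $G$ be an $m\times p$ standard Gaussian matrix with $p\ge16$ and $m\ge p+2$. Let $g(u)=\frac12\|Gu\|^2-\beta\langle e_1,u\rangle$ with $\beta>0$ fixed. Let $w_1,w_2,\dots$ be orthonormal, each determined by an independent seed and the earlier products $G^\top Gw_t$. Put $V_j=\operatorname{span}(w_1,\dots,w_j)$ and $\Delta_j=\min_{V_j}g-\min g$. Then, for $k\le p/2$,
\[
\E\log(\Delta_0/\Delta_k)\le8k\log(m/p).
\]
\end{lemma}

\begin{proof}
Fix $j<k$, and condition on the seed and on $Gw_t$ and $G^\top Gw_t$ for $t\le j$. This fixes $G$ on $V_j$ and $G^\top$ on $GV_j$. The remaining block $G_j:V_j^\perp\to(GV_j)^\perp$ is standard Gaussian, by induction on $j$. Indeed, the next step reveals only the column $h=G_jw_{j+1}$ and then the row $h^\top G_j$, and by rotation invariance the rest of $G_j$ stays standard Gaussian.

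Let $u^*$ minimize $g$, let $z$ minimize it on $V_j$, and put $y=G(u^*-z)$. Since $g(u)-g(u^*)=\frac12\|G(u-u^*)\|^2$, we have
\[
y\perp GV_j,\qquad\Delta_j=\tfrac12\|y\|^2,\qquad\Delta_{j+1}=\Delta_j\sin^2\angle(y,h).
\]
The vector $r=G^\top y=\beta e_1-G^\top Gz$ is fixed by the conditioning. Fix a subspace $U$ of dimension $p-j-2$ orthogonal to $V_{j+1}$ and to $r$. Then $y\perp G_jU$, so $\sin^2\angle(y,h)\ge\|Ph\|^2/\|h\|^2$, where $P$ projects onto $G_jU$.

Since $w_{j+1}\perp U$, the vector $h$ is independent of $P$. Thus $\|Ph\|^2$ and $\|h-Ph\|^2$ are independent chi-square variables with $p-j-2$ and $m-p+2$ degrees of freedom. In particular $\Delta_{j+1}>0$ almost surely, and
\[
\E\frac{\Delta_j}{\Delta_{j+1}}\le1+\frac{m-p+2}{p-j-4}\le1+\frac{8(m-p)}p\le\Big(\frac mp\Big)^8 .
\]
Apply Jensen's inequality to the logarithm and sum over $j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{res3}]
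\emph{A good event.} Let $\ell=m-p+1$. We have $\Delta_0=\beta^2/(2X)$, where $X\sim\chi^2_\ell$ is the squared distance from the first column of $G$ to the span of the others. The probability that $\ell\le X\le\ell/0.9$ is positive for each $\ell$ and tends to $1/2$. It is therefore at least $3c_0$ for an absolute constant $c_0>0$.

We use two published estimates, valid for $p\ge2$ and $m\ge p+2$.
\begin{itemize}
\item With probability at least $1-2e^{-t^2/2}$, all singular values of $G$ lie within $\sqrt p+t$ of $\sqrt m$ \cite[Theorem II.13]{DS}.
\item $\E[1/\sigma_{\min}(G)]\le e\sqrt m/(m-p)$ \cite[Proposition 10.2]{HMT}.
\end{itemize}
With Markov's inequality, they give an absolute constant $R\ge1$ such that, with probability at least $1-2c_0$, all singular values lie within $R\sqrt p$ of $\sqrt m$ and are at least $(\sqrt m-\sqrt p)/R$. Choose
\begin{gather*}
p=15+\lceil(1+\Lambda)/\lambda\rceil,\qquad m=\lceil p(1+R^2/s)^2\rceil,\\
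\sigma=\max\{\sqrt m-R\sqrt p,\ R\sqrt p/s\},\qquad\beta^2=\ell\sigma^2B^2/n .
\end{gather*}
Since $p\ge1/\lambda\ge s$, we have $m\ge p+2$ and $m/p\le(1+2R^2/s)^2\le e^{4R^2\lambda}$. Also $\sqrt m+R\sqrt p\le\sigma+2R\sqrt p\le(1+2s)\sigma$. So the following event $\mathcal E$ has probability at least $c_0$:
\[
G/\sigma\text{ satisfies \eqref{eq:D} in place of }D,\qquad\text{and}\qquad0.9\,\frac{\sigma^2B^2}{2n}\le\Delta_0\le\frac{\sigma^2B^2}{2n}.
\]

\emph{The instance.} Draw $g_1,\dots,g_n$ independently from the law of $g$ conditioned on $\mathcal E$, and set
\[
f_i(x)=\frac\mu2\|x\|^2+n\mu\Big(\frac{g_i(x_i)}{\sigma^2}-\frac12\|x_i\|^2\Big),\qquad\text{so that}\qquad F(x)=\frac\mu{\sigma^2}\sum_ig_i(x_i).
\]
The proof of Lemma \ref{lem:smooth} applies unchanged. Each block of $x^*$ has squared norm at most $2\Delta_0/\sigma^2\le B^2/n$. Let $k=\lfloor c_0\Lambda/(320R^2\lambda)\rfloor\le p/2$. It suffices to rule out algorithms making at most $n\max\{1,k\}/10$ queries.

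\emph{The case $k\ge1$.} Fix $i$, and regard the other blocks as part of the seed. A query to $f_i$ can be answered from one product with $G^\top G$, where $G$ is the matrix of block $i$. List the $i$-th blocks of the points at which $f_i$ is queried, followed by $\hat x_i$. Orthonormalize the first $k$ entries, replacing missing or dependent entries by new directions. If $f_i$ is queried fewer than $k$ times, then $\hat x_i\in V_k$.

Extend the algorithm arbitrarily to inputs outside the function class, so that Lemma \ref{lem:gauss} applies when $G$ is unconditioned. Since $\log(\Delta_0/\Delta_k)\ge0$,
\[
\E[\log(\Delta_0/\Delta_k)\mid\mathcal E]\le32R^2k\lambda/c_0\le\Lambda/10 .
\]
By Markov's inequality, each block has $\Delta_k\ge e^{-\Lambda}\Delta_0$ with probability at least $0.9$. At most $n/10$ components receive $k$ or more queries. So on average at least $0.8n$ blocks each contribute at least $\mu\sigma^{-2}e^{-\Lambda}\Delta_0\ge1.8\epsilon/n$ to the error. The expected error exceeds $\epsilon$.

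\emph{The case $k=0$.} Use instead $f_i(x)=\frac\mu2\|x\|^2-\mu\sqrt nB\xi_ix_i$ on $\R^n$, with independent uniform signs $\xi_i$. Then $x^*=B\xi/\sqrt n$. At least $0.9n$ signs are never seen, so the expected error is at least $0.45\mu B^2>\epsilon$.

In both cases, averaging over the random instance yields a fixed instance with expected error greater than $\epsilon$.
\end{proof}

\end{document}
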